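# Linear convergence of EM for Gaussian mixtures from every initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EM algorithm is the standard method for fitting a mixture of Gaussians. Linear convergence is known for symmetric two-component models, near well-separated components, and near the nonparametric maximum likelihood estimator. With too many components, the population iteration can be sublinear. We show that on a finite sample, sublinear convergence is exceptional.

If the covariance is known, then for almost every dataset, of any size and dimension, EM converges linearly from every initialization and for every number of components. From almost every initialization, the limit is a local maximizer of the likelihood. The same holds when each component has its own unknown covariance, provided that no covariance collapses and there are about two samples per parameter. With a shared unknown covariance the conclusion fails, and we identify the only limit at which it does. The proofs rest on nondegeneracy and strict complementarity at every stationary mixture.

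**Keywords:** EM algorithm, Gaussian mixtures, linear convergence, strict complementarity, saddle points, functional transcendence

## 1 Introduction

Fitting a Gaussian mixture to data $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$ is a basic task of unsupervised learning. It is usually done by the EM algorithm of Dempster, Laird and Rubin [8]. The likelihood is nonconcave, and its Hessian is singular at stationary points where components coincide. The classical local theory does not cover these points, although EM may converge to them.

We write the components as an exponential family
$$p(x;\eta)=h(x)\exp\big(\langle\eta,T(x)\rangle-A(\eta)\big),\qquad \eta\in\mathcal E\subseteq\mathbb R^q,$$
and consider four models.

| covariance | $T(x)$ | $q$ |
|---|---|---|
| known, equal to $I$ | $x$ | $d$ |
| spherical | $x$ and $\lVert x\rVert^2$ | $d+1$ |
| diagonal | the coordinates and their squares | $2d$ |
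| full | all monomials of degree 1 and 2 | $d(d+3)/2$ |

In each model $A$ is analytic, $\nabla^2A\succ0$, and $\nabla A$ is a diffeomorphism between open convex sets $\mathcal E$ and $\mathcal M$. In the last three, each component has its own covariance, and we assume that the data do not lie in a hyperplane.

Let $\Omega_k$ be the set of $z=(\pi,\eta_1,\dots,\eta_k)$ with $\pi$ in the closed probability simplex and $\eta_j\in\mathcal E$. Put $T_i=T(x_i)$ and
$$L_i=\sum_j\pi_jp(x_i;\eta_j),\qquad \ell(z)=\frac1n\sum_i\log L_i,$$
$$D(\eta)=\frac1n\sum_i\frac{p(x_i;\eta)}{L_i},\qquad w_i(\eta)=\frac{p(x_i;\eta)}{nL_iD(\eta)}.$$
One step of EM is the map $z^+=\Phi(z)$ given by
$$\pi_j^+=\pi_jD(\eta_j),\qquad \nabla A(\eta_j^+)=\sum_iw_i(\eta_j)T_i. \tag{1}$$
This map is analytic on a neighborhood of $\Omega_k$ in the affine space $\sum_j\pi_j=1$.

A run $z_t=\Phi^t(z_0)$ is *bounded* if its component parameters stay in a compact subset of $\mathcal E$. Equivalently, the eigenvalues of its covariances stay away from zero. With known covariance, every run is bounded. A run *converges linearly* if $\|z_t-z_\infty\|=O(\rho^t)$ for some $\rho<1$.

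Our aim is to decide whether EM converges linearly when nothing is assumed about separation, initialization or the source of the data. With known covariance, it does for almost every dataset, for all $n$, $d$ and $k$. In the other three models, the same holds for bounded runs when $n\ge2(k+1)(q+1)$. In both cases, EM almost surely avoids every limit that is not a local maximizer. "Almost every" and "null" refer to Lebesgue measure, so the results hold with probability one for samples from any density.

Section 2 reviews earlier results. Section 3 gives three conditions on the data that imply linear convergence, and Section 4 proves that they hold almost everywhere. The main result is Theorem 5.1. Section 5 also treats a shared covariance, and gives a result for arbitrary data when the weights are fixed. Three auxiliary lemmas are proved in the appendices.

## 2 Related work

Dempster et al. [8] compute the Jacobian of EM at a fixed point, which gives a local linear rate at a nondegenerate maximizer. Wu [23] proves that limit points are stationary under regularity assumptions. Kunstner et al. [13] obtain a general $O(1/t)$ rate for a measure of stationarity.

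Faster rates have mostly been proved for well-specified models. Balakrishnan et al. [3], Zhao et al. [28], and Segol and Nadler [18] start near well-separated true components. Xu et al. [25], Daskalakis et al. [7], and Wu and Zhou [24] analyze the symmetric two-component model globally. Wu and Zhou ask how EM behaves with more components, unknown weights and unknown covariances. A recent preprint [29] proves global convergence of population EM in one dimension.

Jin et al. [12] show that bad local maxima exist, so convergence to a global maximizer cannot be expected in general. They also show that a gradient variant of EM avoids strict saddles. Our saddle argument follows the scheme of that paper and of Lee et al. [14]. It applies to EM itself, which is not invertible, and it makes no strict saddle assumption.

For overspecified models, Dwivedi et al. [9, 10] prove sublinear convergence of population EM, and Xu, Fazel and Du [26] obtain sublinear rates for population gradient EM. Section 5.3 explains why these results are compatible with ours.

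The closest result concerns the nonparametric maximum likelihood estimator (NPMLE), which maximizes the likelihood over all mixing distributions.

**Theorem 2.1 (Polyanskiy and Sellke [16]).** *Let $d=1$ and let the variance be known. For almost every dataset whose NPMLE has $m$ atoms with $n>(2m+2)^2$, the global maximizers of the corresponding function $D$ are exactly those atoms, and they are nondegenerate. Moreover, EM with $m$ components converges linearly from a neighborhood of the NPMLE.*

Gupta and Mukherjee [11] extend the first assertion to all $d$ when $n>2(d+1)(m+1)^2$. Wang [21] proves that the NPMLE is almost surely unique. These results describe one stationary mixture. We need all of them, including saddles and representations with repeated or weightless components.

We use two tools from elsewhere. The first is a theorem of Ax [2]. Wang [20] used it to show that a homoscedastic Gaussian mixture has finitely many modes; see [1, 15] for general covariances. The second is a dimension count of the kind used by Sontag [19] for sigmoidal networks.

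## 3 Sufficient conditions for linear convergence

The quantities $L_i$, $D$ and $w_i$ depend on $z$ only through the measure $G(z)=\sum_j\pi_j\delta_{\eta_j}$. We write $D_G$ when this matters. Let $C(\eta)$ be the covariance matrix of $T_1,\dots,T_n$ under the probability vector $w(\eta)$. Then
$$\nabla\log D(\eta)=\sum_iw_i(\eta)T_i-\nabla A(\eta),\qquad \nabla^2\log D(\eta)=C(\eta)-\nabla^2A(\eta). \tag{2}$$

Let $G=\sum_{a=1}^mg_a\delta_{\xi_a}$ be a probability measure with positive weights and distinct atoms. We call $G$ *stationary* if $D_G(\xi_a)=1$ and $\nabla D_G(\xi_a)=0$ for all $a$. This means that $(g,\xi)$ is a critical point of the log-likelihood $\ell_m$ on $\Omega_m$. A stationary mixture is *regular* if the following conditions hold.

- **(R1) Nondegeneracy of the likelihood.** The Hessian of $\ell_m$ at $(g,\xi)$ is nonsingular.
- **(R2) Nondegeneracy of $D_G$.** The Hessian of $D_G$ is nonsingular at every critical point of $D_G$.
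- **(R3) Strict complementarity.** Every critical point $\xi$ of $D_G$ with $D_G(\xi)=1$ is an atom of $G$.

A dataset is *$k$-regular* if every stationary mixture with at most $k$ atoms is regular.

**Theorem 3.1.** *Let $X$ be $k$-regular.*

*(i) There is $\rho<1$ such that every bounded run in $\Omega_k$ converges and satisfies $\|z_t-z_\infty\|=O(\rho^t)$.*

*(ii) For almost every $z_0\in\Omega_k$, if the run is bounded, then $z_\infty$ is a local maximizer of $\ell$ on $\Omega_k$.*

Assume for the rest of this section that $X$ is $k$-regular. By (R1), the stationary mixtures with exactly $m\le k$ atoms form a discrete set. By (R2), so do the critical points of each $D_G$. These sets are definable in the real exponential field, which is o-minimal by Wilkie's theorem [22]. Hence they are finite.

### 3.1 Convergence of the components

For stationary $G$, define $\Psi:\mathcal E\to\mathcal E$ by $\nabla A(\Psi(\eta))=\sum_iw_i(\eta)T_i$, with $w$ computed from $G$. By (2), its fixed points are the critical points of $D_G$.

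**Lemma 3.2.** *Along a bounded run, $G(z_t)$ converges weakly to a stationary mixture $G$, and each $\eta_j^t$ converges to a critical point of $D_G$.*

*Proof.* EM satisfies $\ell(\Phi z)\ge\ell(z)$. The M-step is strictly concave in the parameters of the components of positive weight. Equality therefore forces $\pi^+=\pi$, and $\eta_j^+=\eta_j$ whenever $\pi_j>0$. In that case $G(z)$ is stationary and $G(\Phi z)=G(z)$.

Equality holds at every limit point of the run, since $\ell(z_t)$ converges. Thus $G(z_t)$ has finitely many limit points, and the distance between consecutive terms tends to zero. So it converges to a stationary $G$.

Fix $j$, and let $\mathcal K$ be a compact set containing all $\eta_j^t$. Jensen's inequality gives
$$\log\frac{D_G(\eta')}{D_G(\eta)}\ge\Big\langle\eta'-\eta,\sum_iw_i(\eta)T_i\Big\rangle-A(\eta')+A(\eta).$$
The right side vanishes at $\eta'=\eta$ and has the unique maximizer $\Psi(\eta)$. Hence $\Delta=D_G\circ\Psi-D_G$ is nonnegative and vanishes only at critical points. Put $a_t=D_G(\eta_j^t)$. Since each $L_i(z_t)$ converges,
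$$a_{t+1}-a_t=\Delta(\eta_j^t)+o(1).$$

Suppose that $\liminf a_t<\limsup a_t$. Choose an interval $[c,c+\epsilon]$ strictly between these numbers that contains no critical value of $D_G$. On $\mathcal K\cap\{c\le D_G\le c+\epsilon\}$, the function $\Delta$ has a positive lower bound. For large $t$, therefore, $a_t\ge c$ implies $a_{t+1}\ge c$. This is a contradiction.

So $a_t$ converges and $\Delta(\eta_j^t)\to0$. All limit points of $\eta_j^t$ are thus fixed by $\Psi$, and $\eta_j^{t+1}-\eta_j^t\to0$. As $\Psi$ has finitely many fixed points, $\eta_j^t$ converges. ∎

### 3.2 Linearization at a fixed point

Let $z^*\in\Omega_k$ be a fixed point of $\Phi$, with $G=G(z^*)=\sum_ag_a\delta_{\xi_a}$. Let $J_a=\{j:\eta_j^*=\xi_a\}$, and let $J_0$ contain the remaining indices. Define the affine space
$$F=\Big\{(\pi,\eta^*):\ \pi_j=0\ \ (j\in J_0),\quad \sum_{j\in J_a}\pi_j=g_a\ \ (1\le a\le m)\Big\}.$$
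By (1), all its points are fixed. Let $\sigma(G)$ be the finite set consisting of

- the eigenvalues of the Jacobian of the $m$-component EM map at $(g,\xi)$,
- the eigenvalues of $S(\xi)=\nabla^2A(\xi)^{-1}C(\xi)$ at the critical points $\xi$ of $D_G$, and
- the values of $D_G$ at critical points that are not atoms.

**Lemma 3.3.** *We have $\sigma(G)\subset[0,\infty)\setminus\{1\}$. The map induced by $\Phi'(z^*)$ on the quotient by the direction space of $F$ has all its eigenvalues in $\sigma(G)$.*

*Proof.* By [8], the $m$-component Jacobian is $I+\mathcal I^{-1}\nabla^2\ell_m$. Here the complete-data information $\mathcal I$ is positive definite, and $\mathcal I+\nabla^2\ell_m\succeq0$. The eigenvalues are thus real and nonnegative, and (R1) excludes $1$. The eigenvalues of $S(\xi)$ are also real and nonnegative, and (2) and (R2) exclude $1$. The remaining values differ from $1$ by (R3).

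Enlarge $F$ to $F_1$ by freeing $\eta_j$ for $j\in J_0$. Let $F_2\supseteq F_1$ be defined by two requirements: $\pi_j=0$ on $J_0$, and $\eta_j$ is constant on each $J_a$ with $a\ge1$. Both affine spaces are invariant near $z^*$. Hence $\Phi'(z^*)$ is block triangular, and it suffices to identify its three diagonal blocks modulo $F$.

On $F_1$ the $L_i$ are constant, and $\Phi$ applies $\Psi$ to each free $\eta_j$. This contributes $\Psi'(\eta_j^*)=S(\eta_j^*)$.

Summing the weights within each group maps the dynamics on $F_2$ onto $m$-component EM. So $F_2$ modulo $F_1$ contributes the $m$-component Jacobian.

Coordinates modulo $F_2$ are the weights $\pi_j$ with $j\in J_0$ and the differences $\eta_j-\eta_{j'}$ within groups. To first order, such a weight is multiplied by $D_G(\eta_j^*)$. Such a difference is multiplied by $S(\xi_a)$, because the variation of $L$ affects its two terms equally. ∎

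### 3.3 Proof of Theorem 3.1

We use two standard facts from hyperbolic dynamics. Appendix A proves them in the form needed here, without invertibility.

**Lemma 3.4.** *Let $0<\rho<1$, and let $\mathcal B$ be a compact set of square matrices having no eigenvalue with modulus in $[\rho,1]$. Suppose that $v_{t+1}=B_tv_t$, where $\operatorname{dist}(B_t,\mathcal B)\to0$ and $B_{t+1}-B_t\to0$. If $v_t$ is bounded, then $\|v_t\|=O(\rho^t)$.*

**Lemma 3.5.** *Suppose that the derivative of a $C^1$ map at a fixed point has an eigenvalue of modulus greater than $1$. Then the fixed point has an open neighborhood $U$ such that the points whose forward orbits stay in $U$ form a null set.*

*Proof of Theorem 3.1(i).* Choose $\rho\in(0,1)$ larger than every element below $1$ of the finitely many sets $\sigma(G)$.

Consider a bounded run. By Lemma 3.2, its limit points all lie in $F\cap\Omega_k$ for a single space $F$. Take affine coordinates $(s,v)$ with $F=\{v=0\}$. Near the compact set $F\cap\Omega_k$,
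$$\Phi(s,v)=\big(s+O(\|v\|),\ B(s,v)v\big) \tag{3}$$
with $B$ continuous. By Lemma 3.3, the eigenvalues of $B(s,0)$ lie in $\sigma(G)$ whenever $(s,0)\in\Omega_k$.

We have $v_t\to0$, and hence $s_{t+1}-s_t\to0$. Lemma 3.4 gives $\|v_t\|=O(\rho^t)$. Then $\|s_{t+1}-s_t\|=O(\rho^t)$ as well, which proves (i).

*Proof of Theorem 3.1(ii).* Call a fixed point *unstable* if its Jacobian has an eigenvalue greater than $1$.

Suppose that $z^*=(s^*,0)\in\Omega_k$ is a fixed point that is not unstable. By Lemma 3.3, $B(s^*,0)$ is a strict contraction in some norm. By (3), every run that starts close enough to $z^*$ stays near it and converges to a point of $F$. The likelihood is nondecreasing along the run and equals $\ell(z^*)$ on $F$. So $z^*$ is a local maximizer.

It remains to show that almost no run converges to an unstable point. Use the coordinates $\mu_j=\nabla A(\eta_j)$. Let $\bar T$ be the mean of the $T_i$, and let $V$ be the span of the vectors $T_i-\bar T$. Allowing signed weights, put
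$$\widetilde M=\Big\{(\pi,\mu):\ \sum_j\pi_j=1,\quad\mu_j\in\mathcal M\cap(\bar T+V),\quad\sum_j\pi_j\mu_j=\bar T\Big\}.$$
This is an analytic manifold, since some $\pi_j$ is nonzero. It contains the image of $\Phi$. Let $M$ and $\Omega^\circ$ be the parts of $\widetilde M$ and $\Omega_k$ with positive weights. Both are connected: in $M$, one can move all $\mu_j$ linearly to $\bar T$. Also $\Phi(\Omega^\circ)\subseteq M$.

Let $z^\circ\in M$ have all $\mu_j=\bar T$. It is a fixed point. Tangent vectors of $M$ at $z^\circ$ satisfy $\sum_j\dot\pi_j=0$, $\dot\mu_j\in V$ and $\sum_j\pi_j\dot\mu_j=0$. Hence $\dot L=0$, and
$$\dot\pi_j^+=\dot\pi_j,\qquad \dot\mu_j^+=C\,(\nabla^2A)^{-1}\dot\mu_j,$$
where $C$ has kernel $V^\perp$. If $\dot\mu_j^+=0$, then $\langle\dot\mu_j,(\nabla^2A)^{-1}\dot\mu_j\rangle=0$, so $\dot\mu_j=0$.

Thus the analytic maps $\Phi:M\to M$ and $\Phi:\Omega^\circ\to M$ are submersions at $z^\circ$. By connectedness, they are submersions outside null sets. Under both maps, preimages of null sets are therefore null.

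At an unstable point, an expanding eigenvector lies in the range of $\Phi'$, so it is tangent to $\widetilde M$. Lemma 3.5 thus applies to $\Phi$ on $\widetilde M$. Countably many of the resulting neighborhoods cover all unstable points. Let $W\subset\widetilde M$ be the union of the corresponding null sets. A run from $\Omega^\circ$ that converges to an unstable point eventually lies in $W\cap M$. Its initial point belongs to the null set $\bigcup_{t\ge1}\Phi^{-t}(W\cap M)$. ∎

## 4 Nondegeneracy and strict complementarity

**Theorem 4.1.** *Let the covariance be known. For all $n$ and $d$, almost every dataset is $k$-regular for every $k$.*

A mixture may have more parameters than the dataset has coordinates, so a dimension count does not suffice. We show instead that, in an algebraic identity, the data can be varied while the matrix of component likelihoods is held fixed.

### 4.1 A transfer lemma

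**Theorem 4.2 (Ax [2, Theorem 3]).** *Let $b_1,\dots,b_r$ be real analytic functions on a ball that are linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb R(b_1,\dots,b_r,e^{b_1},\dots,e^{b_r})$ over $\mathbb R$ is at least $r$ plus the generic rank of the Jacobian of $b$.*

If $s=(s_1,\dots,s_N)$ are the coordinates on the ball, it follows that
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(s,b,e^b)\ge N+r. \tag{4}$$
To see this, take real numbers $c_0,\dots,c_r$ that are independent over $\mathbb Q$. Modulo constants, the spaces $c_l\operatorname{span}_{\mathbb Q}(s)$ form a direct sum. One of them therefore meets $\operatorname{span}_{\mathbb Q}(b)$ trivially. Apply Theorem 4.2 to $(b,c_ls)$ to get degree at least $r+2N$. Discarding the $N$ functions $e^{c_ls_i}$ gives (4).

A *Nash function* is an analytic function that is algebraic over the rational functions. Nash functions are preserved by composition and by the implicit function theorem [5]. Exponentials of vectors are taken entrywise.

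**Lemma 4.3.** *Let $y(s)$ be an analytic map on a ball around $s^\circ\in\mathbb R^N$. Put $y^\circ=y(s^\circ)$ and $K^\circ=e^{y^\circ}$. Suppose that $y(s)=\Xi(s,e^{y(s)})$ for a Nash map $\Xi$ defined near $(s^\circ,K^\circ)$.*

*Then the image of $y$ lies in an affine space $Y$ with the following property. If $R$ is a Nash function near $(s^\circ,K^\circ)$ and $R(s,e^{y(s)})\equiv0$, then $R(s,e^{y'})=0$ for all $(s,y')\in\mathbb R^N\times Y$ near $(s^\circ,y^\circ)$.*

*Proof.* Choose a basis of the rational span of the entries of $y-y^\circ$, and divide it by a common denominator. This gives $b=(b_1,\dots,b_r)$, independent modulo constants, with $y=y^\circ+Qb$ for an integer matrix $Q$. Set $Y=y^\circ+Q\mathbb R^r$. For $u\in(0,\infty)^r$, let $K(u)=\exp(y^\circ+Q\log u)$. This is a rational map.

Treat $s$ and $u$ as independent variables. Let $\mathcal R$ be the $\mathbb R$-algebra generated by the germs at $(s^\circ,\mathbf 1)$ of $s$, $u$, $\Xi(s,K(u))$ and $R(s,K(u))$. It is a finitely generated integral domain of transcendence degree $N+r$.

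The substitution $u=e^{b(s)}$ maps $\mathcal R$ onto a domain that contains $s$, $e^b$ and $y$, and hence $b$. By (4), this domain has transcendence degree at least $N+r$. A quotient of $\mathcal R$ by a nonzero prime ideal has smaller transcendence degree, so the substitution is injective. It sends $R(s,K(u))$ to zero, so this germ is zero. ∎

In particular, if $R$ is also polynomial in $s$, then
$$R(s,K^\circ)=0\quad\text{for all }s\in\mathbb R^N. \tag{5}$$

### 4.2 Proof of Theorem 4.1

We use the following *selection principle*. Let $Z$ be an analytic subset of an open set in $\mathbb R^N\times\mathbb R^P$. If its projection to $\mathbb R^N$ is not null, then $Z$ contains the graph of an analytic map on a ball. Indeed, $Z$ is a countable union of analytic manifolds [4]. By Sard's theorem, the projection is a submersion at some point of one of them.

Suppose that the theorem is false. The principle gives a number $m$, a ball $U$ of datasets with center $X^\circ$, and an analytic family of stationary mixtures $(g(X),\xi(X))$ with $m$ atoms. One of (R1)–(R3) fails in the same way throughout $U$. If the failure involves a critical point that is not an atom, the family includes it as $\xi_0(X)$. The index $a$ below then also takes the value $0$.

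The factors $h(x_i)$ cancel in $D$ and $w$, so we drop them and write
$$y_{ia}=\langle x_i,\xi_a\rangle-\tfrac12\|\xi_a\|^2,\qquad K_{ia}=e^{y_{ia}},\qquad L_i=\sum_{a\ge1}g_aK_{ia}.$$
Let $w_a\in\mathbb R^n$ have entries $w_{ia}=w_i(\xi_a)$.

**Lemma 4.4.** *The vectors $w_a$ for which $D(\xi_a)\equiv1$ on $U$ are linearly independent at $X^\circ$.*

*Proof.* Choose $v\in\mathbb R^d$ such that the numbers $\langle v,\xi_a\rangle$ are distinct at $X^\circ$. Let $\partial_l$ denote the derivative with respect to $x_l$ in the direction $v$. Apply it to $\frac1n\sum_iK_{ia}/L_i\equiv1$. The variation of $\xi_a$ contributes nothing, since $\nabla D(\xi_a)=0$. Hence
$$\langle v,\xi_a\rangle\,w_{la}=\sum_i(\partial_l\log L_i)\,w_{ia}.$$
So the $w_a$ are eigenvectors of the single matrix $(\partial_l\log L_i)_{l,i}$, with distinct eigenvalues. ∎

The weights solve the $m$ equations
$$\frac1n\sum_i\frac{K_{ia}}{\sum_{b\ge1}g_bK_{ib}}=1,\qquad 1\le a\le m.$$
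The Jacobian in $g$ is $-n(\langle w_a,w_b\rangle)_{a,b\ge1}$, which is nonsingular by Lemma 4.4. After shrinking $U$, we may therefore write $g=g(K)$. This Nash function depends only on columns $1,\dots,m$ of $K$. Then $L_i$ and $w_{ia}$ are also Nash functions of $K$.

For independent arguments $(X,K)$, define
$$\xi_a(X,K)=\sum_iw_{ia}(K)x_i,\qquad \Xi_{ia}(X,K)=\langle x_i,\xi_a(X,K)\rangle-\tfrac12\|\xi_a(X,K)\|^2.$$
Let $C_a(X,K)$ be the covariance of the $x_i$ under $w_a(K)$. These functions are Nash, and they are polynomial in $X$. By (2), they equal $\xi_a$, $y_{ia}$ and $C(\xi_a)$ along the family. So Lemma 4.3 applies with $s=X$. We now exclude each failure.

**Failure of (R2).** By (2), $\det(C_a-I)$ vanishes along the family for some $a$. By (5), it vanishes at $(X,K)=(0,K^\circ)$. But $C_a=0$ there, a contradiction.

**Failure of (R1).** At a stationary mixture, the Hessian of $\ell_m$ in the direction $(\dot g,\dot\xi)$ is
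$$\sum_{a\ge1}g_a\,\dot\xi_a^{\mathsf T}(C_a-I)\dot\xi_a-n\sum_i\Big(\sum_{a\ge1}w_{ia}\big(\dot g_a+g_a\langle x_i-\xi_a,\dot\xi_a\rangle\big)\Big)^2 .$$
Regard the determinant of this form on $\{\sum_a\dot g_a=0\}$ as a function of $(X,K)$. By (5), it vanishes at $(0,K^\circ)$. There the form equals
$$-\sum_{a\ge1}g_a\|\dot\xi_a\|^2-n\Big\|\sum_{a\ge1}\dot g_aw_a\Big\|^2 .$$
This is negative definite by Lemma 4.4, a contradiction.

**Failure of (R3).** Now $D(\xi_0)\equiv1$, so $w_0,\dots,w_m$ are independent at $X^\circ$. Let $\varphi(K)=\frac1n\sum_iK_{i0}/L_i(K)$. By Lemma 4.3, $\varphi(e^y)=1$ for all $y\in Y$ near $y^\circ$. The gradient $\Gamma$ of $y\mapsto\varphi(e^y)$ at $y^\circ$ is therefore orthogonal to the direction space of $Y$. Since $L$ does not depend on column $0$, we have $\Gamma_{i0}=w_{i0}(K^\circ)$.

As $y(X)\in Y$, the function $\langle\Gamma,y(X)\rangle$ equals a constant $c$ on $U$. Applying (5) to this identity gives
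$$\sum_{i,a}\Gamma_{ia}\,\Xi_{ia}(X,K^\circ)=c\qquad\text{for every }X.$$
Taking $X=0$ shows that $c=0$.

By independence of $w_0,\dots,w_m$, we can choose $X$ such that $\xi_a(X,K^\circ)=0$ for $a\ge1$, while $\xi_0(X,K^\circ)$ is a unit vector $v$. For this $X$, the left side is
$$\sum_iw_{i0}\big(\langle x_i,v\rangle-\tfrac12\big)=\tfrac12 .$$
This contradiction completes the proof. ∎

### 4.3 Unknown covariances

**Theorem 4.5.** *In the spherical, diagonal and full models, if $n\ge2(k+1)(q+1)$, then almost every dataset is $k$-regular.*

The following lemma is proved in Appendix B.

**Lemma 4.6.** *Let $W$ be an analytic manifold of dimension $P$, and let $f:\mathbb R^d\times W\to\mathbb R^N$ be analytic. Suppose that $x\mapsto\langle v,f(x;\omega)\rangle$ is nonconstant for every $\omega\in W$ and every $v\ne0$.*

*If $n\ge P+N$, then for almost every $X$, the map $\omega\mapsto\sum_if(x_i;\omega)$ has rank $N$ at each of its zeros. In particular, it has no zero if $N>P$.*

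*Proof of Theorem 4.5.* Fix $m\le k$. Write $p_a=p(\cdot\,;\xi_a)$, $\mu_a=\nabla A(\xi_a)$ and $L=\sum_{a=1}^mg_ap_a$.

Distinct Gaussian densities are linearly independent over the polynomials. Indeed, restrict a nontrivial relation to a generic line through the origin. The exponents then differ by nonconstant polynomials, so one term dominates at infinity.

We apply Lemma 4.6 to four systems. Throughout, the weights are positive and the $\xi_a$ are distinct. Each system has $P\le m(q+1)+q-1$ and $N\le P+1$, so $n\ge P+N$.

*System 1.* Let $\omega=(g,\xi)$ with $\sum_a g_a=1$, and let $f=\nabla_\omega\log L$. Suppose that $\langle v,f\rangle$ equals a constant $c$, where $v=(\dot g,\dot\xi)$. Then
$$\sum_{a=1}^m\big(\dot g_a-cg_a+g_a\langle\dot\xi_a,T-\mu_a\rangle\big)p_a=0. \tag{6}$$
Hence $\dot\xi=0$ and $\dot g=cg$. Since $\sum_a\dot g_a=0$, we get $v=0$. The lemma gives (R1).

*System 2.* Add a parameter $\xi_0$, and append $\nabla_\eta p(\cdot\,;\xi_0)/L$ to $f$. This adds a term $\langle b,T-\mu_0\rangle p_0$ to (6), which forces $b=0$. So the lemma applies. The Jacobian is block triangular, with diagonal blocks $n\nabla^2\ell_m$ and $n\nabla^2D(\xi_0)$. This gives (R2) away from the atoms.

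*System 3.* Append $p_0/L-1$ to System 2. The coefficient of $p_0$ becomes $\alpha+\langle b,T-\mu_0\rangle$, which forces $\alpha=0$ and $b=0$. Now $N=P+1$, so there is no zero. This gives (R3).

*System 4.* It remains to exclude $\nabla^2D(\xi_1)u=0$ for an atom $\xi_1$ and a unit vector $u$. To System 1, add the parameter $u$. Append the functions $b^{\mathsf T}\nabla_\eta^2p(\cdot\,;\xi_1)u/L$, with $b$ ranging over a basis of a subspace $B\subseteq\mathbb R^q$. The coefficient of $p_1$ in (6) gains a constant and the polynomial
$$\langle b,T-\mu_1\rangle\,\langle u,T-\mu_1\rangle. \tag{7}$$
The lemma applies if (7) is not an affine function of $T$ for any nonzero $b\in B$. There are two cases.

First, let $u$ range over the unit vectors for which $\langle u,T\rangle$ has degree two. They form a manifold of dimension $q-1$. Take $B=\mathbb R^q$. Then (7) has degree at least three.

Second, let $u$ range over the unit vectors for which $\langle u,T\rangle$ is linear. They form a sphere of dimension $d-1$.

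- In the diagonal and full models, let $B$ correspond to the squares of the $d$ coordinates. Then (7) has degree three. This also covers the spherical model with $d=1$.
- In the spherical model with $d\ge2$, let $B$ correspond to the linear functions. The quadratic part of (7) is nonzero and vanishes on a hyperplane, so it is not a multiple of $\|x\|^2$.

In both cases $N=P+1$, so there is no zero. This gives (R2) at the atoms. ∎

## 5 Convergence guarantee

**Theorem 5.1.**

*(a) Let the covariance be known, and let $n,d\ge1$. For almost every dataset $X$, there is $\rho=\rho(X)<1$ such that, for every $k$ and every $z_0\in\Omega_k$, EM converges and*
$$\|z_t-z_\infty\|=O(\rho^t).$$
*For every $k$ and almost every $z_0$, the limit is a local maximizer of $\ell$ on $\Omega_k$.*

*(b) In the spherical, diagonal and full models, the same conclusions hold for bounded runs, for every $k$ with $2(k+1)(q+1)\le n$.*

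*Proof.* Combine Theorem 3.1 with Theorems 4.1 and 4.5. It only remains to check that $\rho$ can be chosen independently of $k$ in (a).

Suppose that a stationary mixture has more than $n$ atoms. Then $\sum_a\alpha_aw(\xi_a)=0$ for some $\alpha\ne0$. Summing the entries gives $\sum_a\alpha_a=0$. Replacing $g$ by $g+\epsilon\alpha$ leaves $L$ unchanged and preserves stationarity, which contradicts (R1). So the same finitely many sets $\sigma(G)$ serve for all $k$. ∎

The exceptional datasets cannot be omitted. Take $X=(-1,1)$, known variance, equal weights and means $\pm u$ with $u>0$. Then $u^+=\tanh u$, so $u_t\sim\sqrt{3/(2t)}$.

### 5.1 A shared unknown covariance

Now let the components be $N(\theta_j,\Sigma)$ with one unknown $\Sigma$. Define $D(\theta)$ and $w(\theta)$ using the current $\Sigma$, and let $C(\theta)$ be the covariance of the data under $w(\theta)$. EM becomes
$$\pi_j^+=\pi_jD(\theta_j),\qquad\theta_j^+=\sum_iw_i(\theta_j)x_i,\qquad\Sigma^+=\sum_j\pi_j^+C(\theta_j).$$
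Call the Gaussian with the sample mean $\bar x$ and sample covariance $\widehat\Sigma$ the *trivial fit*. It violates (R2) for every dataset. This is the weak identifiability studied in [10], and it does not disappear on generic samples.

**Theorem 5.2.** *Consider the model with a shared unknown covariance.*

*(a) Let $d=1$ and $k=2$, and let the sample skewness be nonzero. From a nonempty open set of initializations, EM converges at the rate $\Theta(1/t)$ to a point that is not a local maximizer.*

*(b) Let $n\ge(d+1)(2k+d+2)$. For almost every dataset, the conclusions of Theorem 3.1 hold for the bounded runs whose mixtures do not converge to the trivial fit.*

*Proof.* (a) Normalize the data to have mean $0$, variance $1$ and third moment $\kappa>0$. Write $p=\pi_1$, $v=p(1-p)$ and $\delta=\theta_2-\theta_1$. After one step, the iterates lie on the surface
$$\theta_1=-(1-p)\delta,\qquad\theta_2=p\delta,\qquad\Sigma=1-v\delta^2.$$
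On this surface, the responsibility of the first component for $x_i$ is
$$r_i=p-v\delta x_i+\tfrac12v(1-2p)\delta^2(x_i^2-1)+O(\delta^3).$$
We have $p^+=\frac1n\sum_ir_i$ and $\delta^+=-\frac1{nv^+}\sum_ir_ix_i$. Hence, uniformly for $p\in[0.1,0.4]$,
$$p^+=p+O(\delta^3),\qquad \delta^+=\delta-\tfrac12(1-2p)\kappa\delta^2+O(\delta^3).$$
For small $\delta>0$, this gives $\kappa/20\le1/\delta^+-1/\delta\le\kappa$ and $|p^+-p|=O(\delta)(\delta-\delta^+)$.

Suppose that $p\in(0.2,0.3)$ and $\delta\in(0,\epsilon)$ at some time, with $\epsilon$ small. Then $p$ subsequently moves by $O(\epsilon^2)$ in total, and $\delta_t=\Theta(1/t)$. The weight converges to some $p_\infty\in[0.1,0.4]$ with error $O(t^{-2})$. The initializations that enter this region in one step form a nonempty open set.

On the surface, the mixture has mean $0$, variance $1$ and third cumulant $-v(1-2p)\delta^3$. Its density is the standard normal density times $1-\frac16v(1-2p)\delta^3(x^3-3x)+O(\delta^4)$. Thus
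$$\ell-\ell(z_\infty)=-\tfrac16v(1-2p)\kappa\,\delta^3+O(\delta^4).$$
This is positive for $p=p_\infty$ and small $\delta<0$. So $z_\infty$ is not a local maximizer.

(b) A stationary mixture is now a critical point $(g,\xi,\Sigma)$ of $\ell_m$ with distinct means $\xi_a$, and $\Sigma$ counts among the variables in (R1). For $m=1$, the trivial fit is the only one.

For $m\ge2$, use the four systems of Section 4.3, with $q=d$ and with $\Sigma$ included in $\omega$ and in the score. This increases $P$ and $N$ by $d(d+1)/2$, so $n\ge P+N$ still holds. A variation $\dot\Sigma$ adds to the coefficient of each $p_a$, $a\ge1$, a polynomial with quadratic part $\frac12g_ax^{\mathsf T}\Sigma^{-1}\dot\Sigma\Sigma^{-1}x$. The coefficient of $p_2$ has no other quadratic term, so $\dot\Sigma=0$. In System 4, let $u$ range over the whole sphere and take $B=\mathbb R^d$. The product corresponding to (7) is then quadratic, while the other terms are affine. Thus, for almost every dataset, all stationary mixtures with $2\le m\le k$ are regular.

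The first part of the proof of Lemma 3.2 shows that $(G(z_t),\Sigma_t)$ converges. If the limit is not the trivial fit, the second part applies with $\Psi$ computed from the limiting $\Sigma$. In Lemma 3.3, hold $\Sigma$ fixed on $F$ and $F_1$, and leave it free on $F_2$. The diagonal blocks are the same, with $S(\xi)=C(\xi)\Sigma^{-1}$. Conclusion (i) follows as before.

For conclusion (ii), add to the definition of $\widetilde M$ the equation
$$\Sigma+\sum_j\pi_j(\theta_j-\bar x)(\theta_j-\bar x)^{\mathsf T}=\widehat\Sigma,$$
which holds after every step. The manifold $M$ is still connected, by moving the means to $\bar x$. At $z^\circ$ we have $C=\Sigma=\widehat\Sigma$, so $\Phi'$ is the identity on the tangent space of $M$. The rest of Section 3.3 is unchanged. ∎

### 5.2 Arbitrary data

Rounded or symmetric data may lie in the exceptional set of Theorem 5.1. If the weights are fixed, we can vary the variance instead of the data.

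The result also covers Gaussian mean shift. Its rate is known to be linear at nondegenerate modes [6], and in general it is governed by a Łojasiewicz exponent [27].

**Theorem 5.3.** *Fix any dataset, any $k$ and any positive weights $\pi_j$. For all but finitely many $\sigma>0$, EM for the means of $\sum_j\pi_jN(\theta_j,\sigma^2I)$ converges linearly from every initialization. The same holds for Gaussian mean shift with bandwidth $\sigma$.*

*Proof.* Put $\beta=\sigma^{-2}$, $y_{ij}=-\beta\|x_i-\theta_j\|^2/2$ and $K=e^y$. For mean shift there is a single index $j$. Both iterations have the form $\theta^+=\Theta(K)$ with $\Theta$ rational. By the chain rule, the Jacobian at a fixed point is $\beta J(K)$ with $J$ rational.

Suppose that the values of $\beta$ admitting a fixed point with eigenvalue $1$ do not form a null set. The selection principle gives an analytic family of such fixed points on an interval. Lemma 4.3 applies with $s=\beta$ and $\Xi_{ij}=-\beta\|x_i-\Theta_j(K)\|^2/2$. By (5), $\det(I-\beta J(K^\circ))=0$ for every $\beta$. This is false at $\beta=0$. The exceptional set is therefore null, and it is finite by o-minimality [22].

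Take $\beta$ outside this set. The fixed points are isolated and lie in a compact set, so there are finitely many. The likelihood, or the kernel density in the case of mean shift, increases strictly away from fixed points. As in Lemma 3.2, every run converges.

The eigenvalues at the limit are real and nonnegative. For EM this follows from [8], and for mean shift the Jacobian is $\beta$ times a covariance matrix. Lemma 3.4 now gives the linear rate. ∎

### 5.3 Complexity

Our guarantee is asymptotic. The constant in $O(\rho^t)$ depends on the run, and we do not bound $1-\rho$ from below.

No bound that is uniform in the data is possible. With known covariance, consider the fixed point with all means equal to $\bar x$. There $S$ is the sample covariance matrix. For $n$ standard Gaussian samples in fixed dimension, its eigenvalues are $1+O_P(n^{-1/2})$. The gap is almost surely nonzero, but it closes as $n\to\infty$. This agrees with the sublinear population rates in [9, 26], and contrasts with the correctly specified setting of Redner and Walker [17].

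## 6 Discussion

For almost every dataset, EM with known covariance converges linearly from every initialization, and almost every initialization leads to a local maximizer. This includes runs in which components merge or lose all their weight. With enough samples, the same is true of bounded runs with unknown covariances, except at the trivial fit of the shared-covariance model.

Three questions remain. (1) Can the sample size condition be removed for unknown covariances? The proof of Theorem 4.1 does not extend directly, because $A$ then contains a logarithm and the model is scale invariant. (2) Is $1/(1-\rho)$ polynomially bounded at the limit of a typical run on randomly perturbed data? (3) How many iterations can pass before the linear rate takes effect?

## Appendix A. Proofs of Lemmas 3.4 and 3.5

*Proof of Lemma 3.4.* By compactness, there are $0<\rho_1<\rho$ and $\rho_2>1$ such that no matrix in $\mathcal B$ has an eigenvalue with modulus in $[\rho_1,\rho_2]$. The resolvents are uniformly bounded on the circles of radii $\rho_1$ and $\rho_2$. Split a vector into its stable and unstable spectral parts, and apply Cauchy's formula on these circles. This gives a constant $c$ such that
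$$\|B^Nv\|\le c\rho_1^N\|v\|+c\rho_2^{-N}\|B^{2N}v\|\qquad(B\in\mathcal B,\ N\ge1).$$
Fix $N$ with $c\rho_1^N\le\rho^N/4$ and $c\rho_2^{-N}\le1/2$.

Let $B\in\mathcal B$ be nearest to $B_t$. Then $v_{t+N}=B^Nv_t+o(\|v_t\|)$ and $v_{t+2N}=B^{2N}v_t+o(\|v_t\|)$. For large $t$, therefore,
$$\|v_{t+N}\|\le\tfrac12\rho^N\|v_t\|+\tfrac12\|v_{t+2N}\|.$$
The finite, nonincreasing sequence $b_t=\sup_{u\ge t}\|v_u\|$ thus satisfies $b_{t+N}\le\frac12\rho^Nb_t+\frac12b_{t+N}$. Hence $b_{t+N}\le\rho^Nb_t$. ∎

*Proof of Lemma 3.5.* Work in a chart. Let $f$ be the map and $J$ its derivative at the fixed point. Split the space as $E^-\oplus E^+$, according to whether the eigenvalues have modulus at most $1$ or greater than $1$.

There are norms on these spaces and numbers $1<a<b$ such that $\|Jv\|\le a\|v\|$ on $E^-$ and $\|Jv\|\ge b\|v\|$ on $E^+$. Use the maximum of the two norms. Let $U$ be a ball on which $f-J$ is $\epsilon$-Lipschitz, where $\epsilon<(b-a)/2$.

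Suppose that two orbits stay in $U$, and that their difference satisfies $\|v^+\|\ge\|v^-\|$ and $v\ne0$ at some time. This inequality then persists, and $\|v^+\|$ grows by a factor of at least $b-\epsilon>1$ at each step. That is impossible in $U$. So the Borel set of points whose orbits stay in $U$ meets each translate of $E^+$ at most once. It is null by Fubini's theorem. ∎

## Appendix B. Proof of Lemma 4.6

Put $H(X,\omega)=\sum_if(x_i;\omega)$ and $\psi(x;\omega,v)=\|\nabla_x\langle v,f(x;\omega)\rangle\|^2$. Suppose that $\partial_XH$ is not surjective at $(X,\omega)$. Then some unit vector $v$ satisfies $\psi(x_i;\omega,v)=0$ for all $i$.

The analytic function $\psi(\cdot\,;\omega,v)$ is not identically zero. For each $i$, there is therefore a multi-index $\alpha_i$ with
$$\partial_x^{\alpha_i}\psi(x_i;\omega,v)=0,\qquad\nabla_x\partial_x^{\alpha_i}\psi(x_i;\omega,v)\ne0 .$$
For fixed $\alpha_1,\dots,\alpha_n$, these conditions define a manifold of codimension $n$ in the variables $(X,\omega,v)$, because the $i$th equation involves no data point other than $x_i$. Its dimension is $nd+P+(N-1)-n<nd$, so its projection to the space of datasets is null. There are countably many choices of multi-indices. Hence, for almost every $X$, the derivative $\partial_XH$ is surjective for every $\omega$.

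On the open set where $\partial_XH$ is surjective, the zeros of $H$ form an analytic manifold. By Sard's theorem, almost every $X$ is a regular value of its projection to the space of datasets. At a zero above such an $X$, every $\dot X$ admits a $\dot\omega$ with $\partial_XH\,\dot X+\partial_\omega H\,\dot\omega=0$. Hence $\partial_\omega H$ is surjective. ∎
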